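# A Short Convergence Proof for Non-overlapping Domain Decomposition in Dual Total Variation Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract** Hintermüller and Langer showed that their sequential and parallel two-subdomain methods for the discrete pre-dual total variation problem, with feasible initialization and exact subproblem solves, have a minimizer among their accumulation points. A short proof of both results is given. It compares function values only, and it reduces both methods to one scalar recursion by expanding a square. No optimality conditions are used, and no limit is taken in the subproblems. The argument shows that every accumulation point is a minimizer. Under the same assumptions it also yields the known $O(1/k)$ decay of the energy error, and a variant proves convergence of the energy for any finite number of subdomains.

**Keywords** Domain decomposition · Total variation · Pre-dual · Alternating minimization · Convergence analysis

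## 1 Introduction

The denoising model of Rudin, Osher and Fatemi [18] recovers an image from noisy data $f\in L^2(\Omega)$ by solving

$$\min\ \frac12\int_\Omega|u-f|^2\,dx+\alpha\int_\Omega|Du|\quad\text{over }u\in BV(\Omega), \tag{1}$$

where $\alpha>0$. For large images one would like to work on one part of $\Omega$ at a time. The total variation couples the parts in a non-smooth way, however, and decomposition methods applied directly to (1) may miss the minimizer [12]. Hintermüller and Langer [10] therefore decomposed the pre-dual problem [9], which has a quadratic objective and pointwise constraints. Their main result [10, Theorems 1 and 2] concerns the discrete problem and two subdomains. It states that the sequential and the parallel method each have an accumulation point which solves the global problem. The proof relies on four preparatory propositions, nested subsequences, and the closedness of the graph of the subdifferential.

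Shorter proofs are available. The shortest known to us is the classical argument for two-block minimization; see Grippo and Sciandrone [7] and, for alternating projections, Cheney and Goldstein [4]. One shows that the energies converge monotonically, passes to the limit in both subproblems along a subsequence, converts the two limit problems into variational inequalities, and adds these. This argument adapts to the parallel method, but it gives no rate.

Rates of order $1/k$ were obtained by Beck [1] and Both [2] for alternating minimization, and by Lee and Park [13] for the parallel method. These proofs also start from the first-order conditions of the subproblems. They continue with proximal gradient estimates, gradient inequalities, or a telescoping sum of Bregman distances. Related theories treat abstract alternating minimization [5, 14], overlapping decompositions [3], inexact local solvers [8], and general subspace correction [16, 17].

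The contribution of this note is a simpler proof; the convergence statements themselves are not new. We observe that both methods satisfy the same comparison of function values, inequality (5) below. A single chain of inequalities then gives

$$2e_{k+1}\le(2-t)\,e_k+Mt^2\qquad\text{for all }k\ge1,\ t\in(0,1],$$

where $e_k$ is the energy error and $M$ is a constant. This forces $e_k\to0$. The limit passage in the subproblems and the variational inequalities of the classical argument both disappear, as do the gradient and distance estimates of the rate proofs. In their place stands the expansion of a square. The same recursion also contains the rate.

The ingredients have precedents. Testing with a convex combination of the iterate and a minimizer, and the recursion that results, are familiar from the Frank–Wolfe method [6, 11] and from composite gradient methods [15, 16]. The closest analysis is that of Both [2], who uses such a test point in one block and a subgradient condition in the other. Mixed differences such as the one in (3) appear as cross-differences in [14]. What we have not found in earlier work is the direct combination of (3) and (5), which makes first-order information unnecessary for both methods.

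Section 2 fixes the notation. Section 3 contains the complete proof for the sequential and the parallel method. Section 4, which is not needed for that proof, derives the rate and treats more than two subdomains.

## 2 Notations

We use the discrete setting of [10]. The domain $\Omega$ is an $N\times N$ mesh of width $h$. We set $\mathcal H=\mathbb R^{N\times N}$ and $V=\mathcal H^2$, and we equip $\mathcal H$ with the scalar product $\langle u,v\rangle=h^2\sum_{x\in\Omega}u(x)v(x)$ and the associated norm $\|\cdot\|$. For $p=(p^1,p^2)\in V$ the discrete divergence is

$$(\operatorname{div}p)_{i,j}=\frac1h\big(p^1_{i,j}-p^1_{i-1,j}+p^2_{i,j}-p^2_{i,j-1}\big),$$

where $p^1_{0,j}$, $p^1_{N,j}$, $p^2_{i,0}$ and $p^2_{i,N}$ are read as zero. Only the linearity of $\operatorname{div}:V\to\mathcal H$ matters for convergence.

Given $f\in\mathcal H$, the pre-dual problem is

$$\min\ J(p):=\tfrac12\|\operatorname{div}p+f\|^2\quad\text{over }p\in K, \tag{2}$$

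where $K:=\{p\in V:\ |p^1(x)|\le\alpha,\ |p^2(x)|\le\alpha\text{ for all }x\in\Omega\}$. The set $K$ is compact and convex, and $J$ is continuous and convex. We fix a solution $p^*$ of (2). For a sequence $(p^{(k)})_k\subset K$ we write

$$e_k:=J(p^{(k)})-J(p^*)\ge0.$$

Expanding the squares shows that, for all $p,v,w\in V$,

$$J(p+v)+J(p+w)=J(p)+J(p+v+w)-\langle\operatorname{div}v,\operatorname{div}w\rangle. \tag{3}$$

## 3 Non-overlapping Decomposition and its Convergence

Let $\Omega$ be the disjoint union of two sets $\Omega_1$ and $\Omega_2$ of arbitrary shape. Let $V_i$ be the space of fields vanishing outside $\Omega_i$, and write $p=p_1+p_2$ with $p_i\in V_i$. As the constraint is pointwise, $p\in K$ holds if and only if $p_i\in K_i:=K\cap V_i$ for $i=1,2$. By compactness, the constant

$$M:=\max_{p,q\in K}\big|\langle\operatorname{div}(q_1-p_1),\operatorname{div}(q_2-p_2)\rangle\big| \tag{4}$$

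is finite. The sequential method of [10] is the following.

**Algorithm 1** Choose $p^{(0)}\in K$. For $k=0,1,\dots$ compute

$$\begin{cases}
p_1^{(k+1)}\in\arg\min_{q_1\in K_1}J(q_1+p_2^{(k)}),\\[2pt]
p_2^{(k+1)}\in\arg\min_{q_2\in K_2}J(p_1^{(k+1)}+q_2),\\[2pt]
p^{(k+1)}:=p_1^{(k+1)}+p_2^{(k+1)}.
\end{cases}$$

The subproblems are solvable by compactness. Their solutions need not be unique, and any choice is allowed throughout this note.

Convergence rests on the following criterion. It asks that each iterate be at least as good as the average of any two competitors, one for each subdomain.

**Proposition 1** *Let $(p^{(k)})_k\subset K$ satisfy*

$$2J(p^{(k+1)})\le J(q_1+p_2^{(k)})+J(p_1^{(k)}+q_2)\qquad\text{for all }q\in K,\ k\ge1. \tag{5}$$

*Then $J(p^{(k)})\to J(p^*)$. Consequently, $(p^{(k)})_k$ has accumulation points, and each of them solves (2).*

*Proof* Let $k\ge1$ and $t\in(0,1]$, and put $p:=p^{(k)}$ and $d:=p^*-p$. We apply (5) with $q=p+td\in K$, then (3), and finally the convexity of $J$ together with (4):

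$$\begin{aligned}
2J(p^{(k+1)})&\le J(p+td_1)+J(p+td_2)\\
&=J(p)+J(p+td)-t^2\langle\operatorname{div}d_1,\operatorname{div}d_2\rangle\\
&\le(2-t)J(p)+tJ(p^*)+Mt^2.
\end{aligned}$$

Subtracting $2J(p^*)$ gives

$$2e_{k+1}\le(2-t)\,e_k+Mt^2. \tag{6}$$

The number $L:=\limsup_k e_k$ is finite, since $J$ is bounded on $K$. By (6) we have $2L\le(2-t)L+Mt^2$, that is, $L\le Mt$. As $t\in(0,1]$ is arbitrary, $L=0$. The last assertion holds because $K$ is compact and $J$ is continuous. ∎

**Theorem 1** *Every sequence $(p^{(k)})_k$ generated by Algorithm 1 has an accumulation point, and all its accumulation points solve (2). Moreover, $J(p^{(k)})\to J(p^*)$.*

*Proof* Let $k\ge1$ and $q\in K$. The two subproblems of the current iteration give

$$J(p^{(k+1)})\le J(p_1^{(k+1)}+p_2^{(k)})\le J(q_1+p_2^{(k)}).$$

The special case $q=p^{(k)}$, followed by the minimality of $p_2^{(k)}$, gives

$$J(p^{(k+1)})\le J(p^{(k)})\le J(p_1^{(k)}+q_2).$$

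Adding the two lines yields (5), so Proposition 1 applies. ∎

### 3.1 The Parallel Method

In the parallel method of [10], both subproblems start from the same iterate and the results are averaged.

**Algorithm 2** Choose $p^{(0)}\in K$. For $k=0,1,\dots$ compute

$$\begin{cases}
\hat p_1\in\arg\min_{q_1\in K_1}J(q_1+p_2^{(k)}),\\[2pt]
\hat p_2\in\arg\min_{q_2\in K_2}J(p_1^{(k)}+q_2),\\[2pt]
p^{(k+1)}:=\tfrac12\big(\hat p_1+\hat p_2+p^{(k)}\big).
\end{cases}$$

**Theorem 2** *Every sequence $(p^{(k)})_k$ generated by Algorithm 2 has an accumulation point, and all its accumulation points solve (2). Moreover, $J(p^{(k)})\to J(p^*)$.*

*Proof* The iterate $p^{(k+1)}$ is the midpoint of $\hat p_1+p_2^{(k)}$ and $p_1^{(k)}+\hat p_2$. Hence all iterates lie in $K$, and by convexity

$$2J(p^{(k+1)})\le J(\hat p_1+p_2^{(k)})+J(p_1^{(k)}+\hat p_2).$$

The minimality of $\hat p_1$ and $\hat p_2$ now yields (5), so Proposition 1 applies. ∎

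This completes the proof of [10, Theorems 1 and 2].

**Remark 1** (a) The iterates themselves need not converge. If $f=0$ and $w\in K_1\setminus\{0\}$ is divergence free, then $p^{(k)}=(-1)^kw$ is an admissible run of Algorithm 1.

(b) The argument also covers the functionals of [10, Remark 1], namely

$$F(p)=\tfrac12\|Tp+g\|^2+P(p).$$

Here $T:V\to\mathcal H$ is linear, $g\in\mathcal H$, and $P$ is proper, convex and lower semicontinuous with $P(p_1+p_2)=P(p_1)+P(p_2)$. Run either algorithm with $F$ and $V_i$ in place of $J$ and $K_i$. Assume that $F(p^{(0)})<\infty$ and that the subproblems are solvable. Then every accumulation point $\bar p$ minimizes $F$.

Indeed, (5) holds for $F$ and all $q\in V$ by the proofs above, and $F(p^{(k)})$ is non-increasing. Its limit is at least $F(\bar p)$ and is therefore finite. The splitting of $P$ gives (3) for $F$, with $T$ in place of $\operatorname{div}$, whenever $v\in V_1$ and $w\in V_2$. Now replace $p^*$ by any $z$ with $F(z)<\infty$, so that $e_k=F(p^{(k)})-F(z)$. Along a subsequence converging to $\bar p$, inequality (6) holds with a fixed $M$. Thus $\lim_k e_k\le Mt$ for all $t\in(0,1]$, and $F(\bar p)\le F(z)$.

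Accumulation points exist if the domain of $P$ is bounded, as in the deconvolution problem of [10]. Some such hypothesis is needed, since for $T=0$ and $P=0$ every sequence is admissible.

## 4 Complements

### 4.1 Rate of Convergence

A rate follows from (6) by letting $t$ depend on $k$, as in the Frank–Wolfe method [11]; compare [1, 2, 13].

**Proposition 2** *For Algorithms 1 and 2, the images $u^{(k)}:=\operatorname{div}p^{(k)}+f$ and $u^*:=\operatorname{div}p^*+f$ satisfy*

$$\frac14\|u^{(k)}-u^*\|^2\le e_k\le\frac{6e_1}{(k+1)(k+2)}+\frac{8M}{k+2}\qquad\text{for all }k\ge1.$$

*Proof* Suppose that $z$ minimizes $J$ over a convex set containing $y$. Then (3), with $p=z$ and $v=w=\frac12(y-z)$, gives

$$2J(z)\le2J\big(\tfrac12(y+z)\big)=J(z)+J(y)-\tfrac14\|\operatorname{div}(y-z)\|^2. \tag{7}$$

The choice $z=p^*$, $y=p^{(k)}$ proves the first inequality.

For the second, take $t=4/(k+3)$ in (6) and multiply by $\frac12(k+2)(k+3)$. This gives

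$$(k+2)(k+3)\,e_{k+1}\le(k+1)(k+2)\,e_k+8M.$$

By induction, $(k+1)(k+2)\,e_k\le6e_1+8M(k-1)$, and the claim follows. ∎

### 4.2 Several Subdomains

Let $\Omega$ be the disjoint union of $\Omega_1,\dots,\Omega_D$, and define $V_i$ and the components $p_i$ as before. Starting from $p^{(0)}\in K$, one iteration of the sequential method sets $z^0:=p^{(k)}$ and computes

$$z^i\in\arg\min\{J(z):z\in K,\ z-z^{i-1}\in V_i\}\quad(i=1,\dots,D),\qquad p^{(k+1)}:=z^D. \tag{8}$$

One iteration of the parallel method computes

$$z^i\in\arg\min\{J(z):z\in K,\ z-p^{(k)}\in V_i\}\quad(i=1,\dots,D),\qquad p^{(k+1)}:=\frac1D\sum_{i=1}^Dz^i. \tag{9}$$

For $D=2$ these are Algorithms 1 and 2. The proof below again uses only (3) and convexity. Partial sums like the $r^i$ in it are a standard device in the theory of subspace correction [17, 19].

**Theorem 3** *For every sequence generated by (8) or by (9), $J(p^{(k)})\to J(p^*)$. Accumulation points exist, and all of them solve (2).*

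*Proof* Let $t\in(0,1]$ and put

$$p:=p^{(k)},\qquad d:=p^*-p,\qquad r^i:=t(d_{i+1}+\dots+d_D),$$

so that $r^0=td$ and $r^D=0$. Let $R:=\max_{q,q'\in K}\|\operatorname{div}(q-q')\|$. The fields $d_i$ and $r^i/t$ are differences of elements of $K$. Hence $\|\operatorname{div}(td_i)\|\le tR$ and $\|\operatorname{div}r^i\|\le tR$.

(i) Consider (9). The point $p+td_i$ is admissible in the $i$-th subproblem. By (3) with $v=td_i$ and $w=r^i$,

$$J(z^i)-J(p)\le J(p+td_i)-J(p)\le J(p+r^{i-1})-J(p+r^i)+R^2t^2.$$

We average over $i$. The right-hand side telescopes, and the convexity of $J$ gives

$$e_{k+1}\le(1-t/D)\,e_k+R^2t^2.$$

(ii) Consider (8). Since $z^{i-1}$ agrees with $p$ on $\Omega_i$, the point $y:=z^{i-1}+td_i$ is admissible in the $i$-th subproblem. Put $v:=y-z^i$ and note that $y+r^i=z^{i-1}+r^{i-1}$. Apply (3) at $z^i$ with the increments $v$ and $r^i$, and then use (7):

$$\begin{aligned}
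J(z^i+r^i)-J(z^{i-1}+r^{i-1})&=J(z^i)-J(y)-\langle\operatorname{div}v,\operatorname{div}r^i\rangle\\
&\le-\tfrac14\|\operatorname{div}v\|^2-\langle\operatorname{div}v,\operatorname{div}r^i\rangle\\
&\le\|\operatorname{div}r^i\|^2\le R^2t^2.
\end{aligned}$$

Summing over $i$ gives $J(p^{(k+1)})\le J(p+td)+DR^2t^2$. By convexity,

$$e_{k+1}\le(1-t)\,e_k+DR^2t^2.$$

In both cases $\limsup_k e_k\le DR^2t$ for every $t\in(0,1]$, and we conclude as in Proposition 1. ∎
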